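# The Largest Sparse Perturbation That a Bernoulli Model Can Resist

Claude

*Autonomous unpublished manuscript*

## Abstract

How many pixels must an adversary change before no classifier beats random guessing? We study this question in the Bernoulli model of Shaeiri, Nobahari and Rohban, allowing each pixel its own bias $t_i$. We show that the answer is $T=\sum_i t_i$, to within half a pixel. Some classifier beats chance at every $\ell_0$ budget $\epsilon<T$, and the optimal error is exactly $1/2$ once $\epsilon\ge T+1/2$. This holds in every dimension and for all biases. The reason is that the two classes can be coupled so that their Hamming distance is always less than its smallest possible mean plus two. We then deduce that a naive Bayes classifier with clipped weights is optimal up to three pixels of budget, with no additive loss in error. Finally, we prove that deciding the remaining half pixel is #P-hard, even for a one-pixel attack.

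## 1. Introduction

Shaeiri, Nobahari and Rohban (2020) train networks against large perturbations and ask how large a perturbation any classifier can withstand. One of their test cases is a Bernoulli model, in which each pixel matches the template of its class with probability $1/2+t$. For the $\ell_0$ attack, they assume that the optimal classifier treats the pixels symmetrically, derive a formula for its error, and read the limit on $\epsilon$ from a plot.

Pixels of real images are not equally reliable. Once pixel $i$ has its own bias $t_i$, the symmetry disappears and the problem no longer reduces to counting pixels. This leads to the following question:

*How does the limit on the perturbation size depend on the way the signal is spread over the pixels?*

One might expect a strong dependence. A hundred noiseless pixels determine the label, whereas a million pixels with the same total bias give a clean accuracy of about $54\%$. Nevertheless, we show that only the total bias matters, up to half a pixel. In both examples, chance can be beaten at $\epsilon=49$ and cannot be beaten at $\epsilon=51$.

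In section 3, we describe the method. In section 4, we state the limit, give a nearly optimal classifier for every budget, and show that exact optimality is intractable. We also treat several classes and non-binary pixels.

## 2. Related Work

Bhagoji, Cullina and Mittal (2019) and Pydi and Jog (2020) express the optimal adversarial error for two classes as an optimal transport problem. In our model, the standard way to apply this is to couple the pixels independently. The resulting distance has mean $2T$, but it can fluctuate on the scale $\sqrt T$. That argument shows that the advantage over chance is small when $\epsilon-T\gg\sqrt T$. It shows that the advantage is zero only when the adversary controls half of the informative pixels.

For $\ell_0$ attacks on Gaussian and other additive-noise models, Delgosha, Hassani and Pedarsani (2021; 2022) locate the critical budget asymptotically, up to logarithmic or subpolynomial factors. Clipping a likelihood ratio is due to Huber (1965). For identically distributed samples under adaptive contamination, recent work studies error exponents (Managoli, Sahasranand and Prabhakaran, 2025) and sample complexity (Vallinayagam, Pensia and Jog, 2026). Our bounds are non-asymptotic and lose only an additive constant in the budget.

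Our main lemma concerns intersecting families of sets. Filmus (2017) finds the largest measure of a $t$-intersecting family when all coordinates have the same probability. The results we know for unequal probabilities require all or nearly all of them to be at most $1/2$ (Suda, Tanaka and Tokushige, 2017; Wu and Feng, 2026). We need the opposite range.

On the computational side, the NP-hardness construction of Shaeiri et al. uses an unbounded number of classes. Bubeck, Lee, Price and Razenshteyn (2018) obtain hardness for two classes from cryptographic distributions. Our instances consist of two product distributions, so their Bayes classifier is an explicit halfspace. The last step of our reduction follows the #P-hardness proofs for the Khintchine constant (Gopalan, Nisan and Roughgarden, 2015) and for total variation between product distributions (Bhattacharyya et al., 2023).

## 3. Proposed Method

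We prove that the attack exists without constructing it. Suppose that some classifier beats chance. Following an idea of Hoeffding (1956), we maximize its accuracy over the biases as well as over the classifier, keeping $T$ fixed. At an interior maximum, all pixels have the same influence $\lambda$.

We then estimate the measure of the boundary of the robustly classified sets in two ways:

1. Optimality of the classifier bounds it above by $\lambda T/\epsilon$.
2. Equality of the influences bounds it below by almost $\lambda$.

The second estimate uses the Cauchy–Schwarz inequality, as in Margulis (1974). The new ingredient is a weighting of the inner and outer boundaries under which their unknown second moments control each other. Comparing the estimates gives $\epsilon<T+1/2$.

The same result yields a classifier. We lower all log-odds by a common amount, stopping at zero, until the model is at its limit. We then use the likelihood ratio between the original model and the weakened one.

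## 4. Theoretical Results

### A. Basics and definitions

**Definition 1.** In the *heterogeneous Bernoulli model*, the label $y$ is uniform, and each class has a template $\theta^{(y)}\in\{-1,1\}^d$. Given $y$, the pixels are independent, and $x_i=\theta_i^{(y)}$ with probability $1/2+t_i$, where $t_i\in[0,1/2]$.

Until subsection E, the labels are $\pm1$. Pixels on which the templates agree can be removed, since fixing them to their most favorable values does not worsen a classifier. We therefore take $\theta^{(\pm1)}=\pm(1,\dots,1)$. We denote the class distributions by $\mu_t$ and $\mu_{-t}$, and put $T=\sum_i t_i$.

**Definition 2.** For an integer $\epsilon\ge0$, the adversarial error of a classifier $h$ is
$$R_\epsilon(h)=\mathbb P\big(\exists x'\in\{-1,1\}^d:\ \|x'-x\|_0\le\epsilon,\ h(x')\ne y\big).$$
The optimal error is $R^\star_\epsilon=\min_h R_\epsilon(h)$, where the minimum is over all classifiers.

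**Definition 3.** Over all couplings $(X,X')$ of the two classes, $W_1$ is the least expected value of $\|X-X'\|_0$, and $W_\infty$ is the least almost sure upper bound on it.

Pixel $i$ differs with probability at least $2t_i$ in every coupling, and these bounds can be attained together. Hence $W_1=2T$.

### B. The limit on the perturbation size

**Theorem 1.** *In every heterogeneous Bernoulli model,*
$$\lceil W_1\rceil\le W_\infty\le\lceil W_1\rceil+1 .$$

**Theorem 2.** *In every heterogeneous Bernoulli model:*

1. *If $\epsilon<T$, then $R^\star_\epsilon<1/2$. A threshold on the number of positive pixels suffices to beat chance.*
2. *If $\epsilon\ge T+1/2$, then $R^\star_\epsilon=1/2$. Moreover, a randomized attack makes the perturbed input exactly independent of the label.*

*The constant $1/2$ in the condition of part 2 cannot be replaced by a number below $\ln2-1/2\approx0.193$.*

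**Remark 1:** Both values in Theorem 1 occur. A single pixel gives the lower one. Three pixels with $t_i=0.3$ give $W_1=1.8$ and $W_\infty=3$, because each template has probability $0.512>1/2$ in its class.

**Remark 2:** Independence alone does not imply such a bound. Suppose that the pixels are positive with probability $1/d$ in one class and never in the other. Then $W_1=1$ but $W_\infty=d$.

### C. A nearly optimal classifier

Assume that all $t_i<1/2$, and let $\ell_i=\operatorname{artanh}(2t_i)$. The Bayes classifier is $\operatorname{sign}(\sum_i\ell_ix_i)$.

**Definition 4.** If $T>\epsilon+5/2$, let $\tau>0$ solve $\sum_i\tanh((\ell_i-\tau)_+)=2\epsilon+5$, and put
$$h_\epsilon(x)=\operatorname{sign}\Big(\sum_i\min(\ell_i,\tau)\,x_i\Big).$$
Otherwise, let $h_\epsilon$ be constant.

**Theorem 3.** *For every $\epsilon\ge0$,*
$$R^\star_\epsilon\le R_\epsilon(h_\epsilon)\le R^\star_{\epsilon+3}.$$

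**Remark 3:** There is no additive error term, so the theorem remains informative when the optimal error is exponentially small. As $\epsilon$ grows, $\tau$ decreases. The weights for a larger budget are thus obtained by clipping those for a smaller one, an explicit analogue of the warm start of Shaeiri et al.

### D. Exact optimality

**Theorem 4.** *Given rational biases in binary, both of the following problems are #P-hard under polynomial-time Turing reductions:*

1. *deciding whether $R^\star_1<1/2$;*
2. *evaluating, at a given input, a classifier that attains $R_1^\star$, whichever such classifier is chosen for each model.*

By Theorem 2, the first problem is immediate unless $1/2<T\le1$.

### E. More classes and other alphabets

**Theorem 5.**

1. *For $c\ge2$ classes, let $T$ be the maximum, over pairs of classes, of the sum of $t_i$ over the pixels where their templates differ. Then $R^\star_\epsilon<1-1/c$ if $\epsilon<T$, and $R^\star_\epsilon=1-1/c$ if $\epsilon\ge T+2^{c-2}$.*
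2. *Let two equally likely classes have laws $\prod_iP_i$ and $\prod_iQ_i$ on finite alphabets. Suppose that $e^{-\gamma_i}\le P_i/Q_i\le e^{\gamma_i}$, where $\gamma_i>0$. Then $R^\star_\epsilon=1/2$ whenever $2\epsilon\ge1+\sum_i\tanh(\gamma_i/2)$.*

All proofs are in Appendix A.

## 5. Conclusion and future work

The total bias determines the largest tolerable $\ell_0$ perturbation to within half a pixel. Exact robust optimality is #P-hard, but three pixels of slack make a linear classifier sufficient. Several questions remain open:

- The best constant in Theorem 2 lies between $\ln 2-1/2$ and $1/2$. We conjecture that it is the former.
- Our proof does not give a polynomial-time sampler for the coupling in Theorem 1.
- We do not know whether the additive term in Theorem 5 must grow with the number of classes.

# Appendices

## A. Proofs

Identify a point of the cube with its set of positive pixels. Write $x+i$ and $x-i$ for adding and removing the element $i$. Put
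$$\mu=\mu_t,\qquad p_i=\tfrac12+t_i,\qquad q_i=1-p_i,\qquad \Delta=\sum_i(p_i-q_i)=2T.$$

**Definition A1.** Two families of sets $(A,B)$ form a *$k$-pair* if $|a\cap b|>k$ for all $a\in A$ and $b\in B$. The *value* of the pair is $\mu(A)+\mu(B)$.

**Definition A2.** For an increasing family $F$, let
$$\mathrm{in}_F(x)=\{i\in x: x\in F,\ x-i\notin F\},\qquad \mathrm{out}_F(x)=\{i\notin x: x\notin F,\ x+i\in F\}.$$
The *influence* of $i$ is $I_i(F)=\partial\mu(F)/\partial p_i$. Thus
$$\mu(i\in\mathrm{in}_F)=p_iI_i(F),\qquad \mu(i\in\mathrm{out}_F)=q_iI_i(F).\tag{1}$$
For two increasing families $A,B$, the bracket $\langle\cdot\rangle$ denotes expectation under $\mu$, summed over the two choices $F=A$ and $F=B$. Put
$$I_i=I_i(A)+I_i(B),\qquad \alpha_{\rm in}=\langle\mathbb I(\mathrm{in}_F\ne\emptyset)\rangle,\qquad \alpha_{\rm out}=\langle\mathbb I(\mathrm{out}_F\ne\emptyset)\rangle .$$

**Lemma 1.** *Let all $p_i<1$, let $k\ge0$ be an integer, and let $(A,B)$ be a $k$-pair of maximum value. Then $A$ and $B$ are increasing, and*
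$$\alpha_{\rm out}\le\alpha_{\rm in},\qquad k\,\alpha_{\rm in}\le\sum_i(p_i-q_i)I_i .$$

*Proof.* Every point has positive mass. Hence each family contains every set that meets all members of the other family in more than $k$ elements. In particular, both families are increasing.

Suppose that $i\in\mathrm{in}_B(b)$. Since $b-i\notin B$, some $a\in A$ satisfies $|a\cap(b-i)|\le k$. Then $|a\cap b|=k+1$, and every element of $a\cap b$ belongs to $\mathrm{in}_B(b)$. Therefore
$$\mathrm{in}_B(b)\neq\emptyset\implies|\mathrm{in}_B(b)|\ge k+1.\tag{2}$$

For $j\ge1$, define
$$U_j=\{x:|\mathrm{out}_A(x)|\ge j\},\qquad \Gamma_j=\{b\in B:|x\cap b|\le k\text{ for some }x\in U_j\}.$$
The family $U_j$ is disjoint from $A$, and $(A\cup U_j,\,B\setminus\Gamma_j)$ is a $k$-pair. Optimality gives $\mu(U_j)\le\mu(\Gamma_j)$.

Take $b\in\Gamma_j$ and a corresponding $x\in U_j$. Every $i\in\mathrm{out}_A(x)$ satisfies $|(x+i)\cap b|>k$. This forces $i\in b$ and $|x\cap b|=k$. The set $(x+i)\cap b$ then has exactly $k+1$ elements, so all of them belong to $\mathrm{in}_B(b)$. Thus $\mathrm{in}_B(b)$ contains the disjoint sets $\mathrm{out}_A(x)$ and $x\cap b$, and
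$$\mu(|\mathrm{out}_A|\ge j)\le\mu(|\mathrm{in}_B|\ge j+k).\tag{3}$$
Summing over $j\ge1$ and using (1) and (2), we get
$$\sum_iq_iI_i(A)\le\sum_ip_iI_i(B)-k\,\mu(\mathrm{in}_B\ne\emptyset).\tag{4}$$

Both (3) and (4) also hold with $A$ and $B$ exchanged. Adding the two versions of (3) at $j=1$ gives the first claim. Adding the two versions of (4) gives the second. ∎

**Lemma 2.** *Let all $p_i<1$, and let $A,B$ be increasing families with $I_i=\lambda>0$ for every $i$. Then, with $S=\sum_ip_i$,*
$$\max(\alpha_{\rm in},\alpha_{\rm out})\ge\frac{\lambda S}{S+1}.$$

*Proof.* Fix $i\ne j$ and sample all other pixels. The indicator of $F$ becomes a function of pixels $i$ and $j$. Let $c_{ij}$ be the probability that this function is AND, and $o_{ij}$ the probability that it is OR, each summed over $F=A,B$.

Pixel $j$ decides an AND when pixel $i$ is present, and it decides an OR when pixel $i$ is absent. The same holds with $i$ and $j$ exchanged. Hence
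$$p_ic_{ij}+q_io_{ij}\le I_j=\lambda,\qquad p_jc_{ij}+q_jo_{ij}\le I_i=\lambda .$$
The affine function $r\mapsto(c_{ij}-\lambda)+r(o_{ij}-\lambda)$ is therefore nonpositive at $q_i/p_i$ and at $q_j/p_j$. It is then nonpositive at their geometric mean. Writing $s_i=\sqrt{p_iq_i}$ and multiplying by $p_ip_j$, we obtain
$$p_ip_jc_{ij}+s_is_jo_{ij}\le\lambda(p_ip_j+s_is_j).\tag{5}$$

Now define
$$V=|\mathrm{in}_F(x)|,\qquad V'=\sum_{i\in\mathrm{out}_F(x)}\sqrt{p_i/q_i},\qquad G=S^2+\Big(\sum_is_i\Big)^2.$$
By (1), $\langle V\rangle^2+\langle V'\rangle^2=\lambda^2G$.

Both $i$ and $j$ belong to $\mathrm{in}_F(x)$ exactly when the restricted function is AND and both pixels are present. Both belong to $\mathrm{out}_F(x)$ exactly when it is OR and both are absent. Consequently,
$$\langle V^2\rangle=\lambda S+\sum_{i\ne j}p_ip_jc_{ij},\qquad \langle V'^2\rangle=\lambda S+\sum_{i\ne j}s_is_jo_{ij}.$$
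Since $p_i^2+s_i^2=p_i$, we have $\sum_{i\ne j}(p_ip_j+s_is_j)=G-S$. So (5) gives
$$\langle V^2\rangle+\langle V'^2\rangle\le\lambda(G+S).$$
By Cauchy–Schwarz,
$$\lambda^2G\le\alpha_{\rm in}\langle V^2\rangle+\alpha_{\rm out}\langle V'^2\rangle\le\max(\alpha_{\rm in},\alpha_{\rm out})\,\lambda(G+S).$$
The claim follows because $G\ge S^2$. ∎

**Lemma 3.** *For all $p\in[1/2,1]^d$ and every integer $k\ge\Delta+1$, every $k$-pair has value at most $1$.*

*Proof.* We use induction on $d$. If $d=0$, one of the two families must be empty.

Suppose that the claim fails in dimension $d\ge1$. Keep $k$ and $\Delta$ fixed, and maximize the value jointly over $p$ and the $k$-pair $(A,B)$. The maximum exists by compactness, and it exceeds $1$.

For a pixel $i$, let $A_1,A_0,B_1,B_0$ be the sections of the two families in which $i$ is present or absent.

- If $p_i=1/2$, the value is the average of the values of $(A_1,B_0)$ and $(A_0,B_1)$. These are $k$-pairs in dimension $d-1$, with the same $\Delta$.
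- If $p_i=1$, the value is that of $(A_1,B_1)$. This is a $(k-1)$-pair in dimension $d-1$, with $\Delta$ reduced by one.

Both cases contradict the induction hypothesis. Hence $1/2<p_i<1$ for every $i$.

We can therefore move $p$ in either direction along $e_i-e_j$ while keeping $A$ and $B$ fixed. The derivative of the value is $I_i-I_j$, and it must vanish. Thus all $I_i$ equal a common number $\lambda$.

Both families are nonempty because the value exceeds $1$. It follows that $\emptyset\notin A$, so the indicator of $A$ is nonconstant and $\lambda>0$. Lemmas 1 and 2 now give
$$k\,\frac{\lambda S}{S+1}\le k\,\alpha_{\rm in}\le\lambda\Delta .$$
Since $S>\Delta$, we get $k\le\Delta+\Delta/S<\Delta+1$, a contradiction. ∎

**Theorem 1 (restated).** $\lceil W_1\rceil\le W_\infty\le\lceil W_1\rceil+1$.

*Proof.* The lower bound holds because $W_\infty$ is an integer and is at least $W_1$.

Let $k=\lceil\Delta\rceil+1$. By the weighted form of Hall's theorem (Strassen, 1965), a coupling at distance at most $k$ exists if every set $A$ satisfies
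$$\mu_t(A)+\mu_{-t}(A')\le1,$$
where $A'$ consists of the points at distance more than $k$ from $A$. Put $B=-A'$. Then $\mu(B)=\mu_{-t}(A')$, and each $a\in A$ agrees with each $b\in B$ on more than $k$ pixels.

We apply the compression of Kleitman (1966). For a pixel $i$, replace each member $x\not\ni i$ of either family by $x+i$, unless $x+i$ is already in that family. Neither measure decreases, because $p_i\ge q_i$.

To see that the agreement property is preserved, take $a$ and $b$ from the compressed families. If both contain $i$, they agree at least as often as their originals. Otherwise, say $i\notin a$. Then both $a$ and $a+i$ were in $A$, and one of them disagreed with the original of $b$ at $i$. So there are more than $k$ agreements outside $i$.

Every nontrivial compression increases the total size of the sets. Repeating the operation therefore ends with increasing families. For $a\in A$ and $b\in B$, the set $a\cup b^c$ now lies in $A$, and it agrees with $b$ exactly on $a\cap b$. Thus $(A,B)$ is a $k$-pair, and Lemma 3 gives the required inequality. ∎

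**Fact 1.** Let $A$ and $A'$ be the *robust sets* of a classifier, consisting of the points whose whole $\epsilon$-ball is labeled $1$ and $-1$, respectively. They are more than $2\epsilon$ apart, since otherwise two such balls would meet. Conversely, any two sets more than $2\epsilon$ apart are robustly classified by assigning label $1$ exactly to the $\epsilon$-neighborhood of the first. Hence
$$2(1-R^\star_\epsilon)=\max\{\mu_t(A)+\mu_{-t}(A'):\operatorname{dist}(A,A')>2\epsilon\},$$
and the robust sets of every optimal classifier attain this maximum.

**Theorem 2 (restated).** *Chance can be beaten if $\epsilon<T$, and it cannot if $\epsilon\ge T+1/2$. No constant below $\ln2-1/2$ works in place of $1/2$.*

*Proof.* 1. For an integer $s$, let $h^{(s)}$ output $1$ exactly when $|x|\ge s$. For $X\sim\mu_t$ and $X'\sim\mu_{-t}$,
$$1-2R_\epsilon(h^{(s)})\ge\mathbb P(|X|-\epsilon\ge s)-\mathbb P(|X'|+\epsilon\ge s).$$
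Summed over all integers $s$, the right side equals $\mathbb E|X|-\mathbb E|X'|-2\epsilon=2(T-\epsilon)>0$. So some $h^{(s)}$ beats chance.

2. The integer $2\epsilon$ is at least $\lceil2T\rceil+1$. Given an input and its label, the adversary samples the other member of the pair $(X,X')$ from the coupling of Theorem 1. It outputs a point within distance $\epsilon$ of both, chosen as a fixed function of $(X,X')$. The output has the same law for both labels. Thus every classifier has error at least $1/2$, which a constant classifier attains.

For the last claim, let $d$ be odd, let $\epsilon=(d-1)/2$, and take all $p_i=p>2^{-1/d}$. Majority vote has robust accuracy $p^d>1/2$, while $\epsilon-T=d(1-p)-1/2$. Letting $p\downarrow2^{-1/d}$ and then $d\to\infty$, this difference tends to $\ln2-1/2$. ∎

**Theorem 3 (restated).** $R^\star_\epsilon\le R_\epsilon(h_\epsilon)\le R^\star_{\epsilon+3}$.

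*Proof.* Only the second inequality needs proof. If $T\le\epsilon+5/2$, both of its sides equal $1/2$ by Theorem 2.

Otherwise, $\tau$ exists by continuity. Define
$$t_i'=\tfrac12\tanh((\ell_i-\tau)_+),\qquad w_i=\min(\ell_i/\tau,1),\qquad H=\{x:w^\top x>2\epsilon\}.$$
Changing one pixel changes $w^\top x$ by at most $2$. So $1-R_\epsilon(h_\epsilon)\ge\mu_t(H)$.

We first show that $\mu_{t'}(H)\ge1/2$. Since $w_i=1$ whenever $t_i'>0$, the mean of $w^\top x$ under $\mu_{t'}$ is $2\epsilon+5$. Let $Y=w^\top x-(2\epsilon+5)$, and let $\sigma^2$ be its variance.

If $\sigma\le5$, Cantelli's inequality gives $\mathbb P(Y\le-5)\le\sigma^2/(\sigma^2+25)\le1/2$.

If $\sigma>5$, we use the Berry–Esseen inequality for independent centered summands $Y_i$ (Shevtsova, 2010):
$$\sup_z|\mathbb P(Y\le\sigma z)-\Phi(z)|\le0.56\,\sigma^{-3}\sum_i\mathbb E|Y_i|^3 .$$
Here $|Y_i|\le2$, so the right side is at most $1.12/\sigma$. Also, $\Phi(-z)\le1/2-0.34z$ for $z\in[0,1]$. Thus $\mathbb P(Y\le-5)\le1/2-1.7/\sigma+1.12/\sigma<1/2$.

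Now let $A,A'$ be the robust sets of any classifier at budget $\epsilon+3$, and put
$$f(x)=\tfrac12\big(\mathbb I(x\in A)+\mathbb I(-x\in A')\big).$$
Its robust accuracies in the two models are $\mathbb E_tf$ and $\mathbb E_{t'}f$. Since $\sum_it_i'=\epsilon+5/2$, Theorem 2 gives $\mathbb E_{t'}f\le1/2\le\mu_{t'}(H)$.

The ratio $\mu_t(x)/\mu_{t'}(x)$ is proportional to $\exp(\tau w^\top x)$. So for some $C>0$, it exceeds $C$ on $H$ and is at most $C$ elsewhere. Hence $(f-\mathbb I_H)(\mu_t-C\mu_{t'})\le0$ at every point. Summing over the cube gives
$$\mathbb E_tf-\mu_t(H)\le C\big(\mathbb E_{t'}f-\mu_{t'}(H)\big)\le0 .$$
Therefore $1-R^\star_{\epsilon+3}\le\mu_t(H)\le1-R_\epsilon(h_\epsilon)$. ∎

**Theorem 4 (restated).** *Deciding whether $R_1^\star<1/2$, and evaluating an optimal classifier at budget one, are #P-hard.*

*Proof.* We reduce from #PARTITION, the #P-complete problem of counting the $z\in\{-1,1\}^n$ with $a^\top z=0$, for given positive integers $a_i$. For uniform independent signs,
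$$\mathbb P(a^\top z=0)=\mathbb E|a^\top z+z_{n+1}|-\mathbb E|a^\top z|.$$
It therefore suffices to compute $\mathbb E|a^\top z|$ for arbitrary positive integer vectors $a$.

*The model.* Put $M=\sum_ia_i$ and $\eta=2^{-n-10}M^{-2}$. Take $n$ weak pixels with $2t_i=\eta a_i$. Let $P,Q$ be their laws in the two classes, and let $\delta$ be the total variation distance between $P$ and $Q$. Expanding $2^{-n}\prod_i(1\pm\eta a_iz_i)$ gives
$$P(z),Q(z)\le2^{-n}(1+2^{-n-9}),\qquad \big|\delta-\eta\,\mathbb E|a^\top z|\big|\le(\eta M)^3\le\eta\,2^{-2n-20}.\tag{6}$$
As $\mathbb E|a^\top z|$ is a multiple of $2^{-n}$, it is determined by an approximation of $\delta$ within $\eta2^{-n-2}$.

Add four strong pixels, each correct with probability $p\in[0.7,0.75]$, and put $q=1-p$. Let $\nu$ be their law on $\Omega=\{-1,1\}^4$ in class $1$. Let $O=\{\mathbf 1\}$, and let $N$ be the ball of radius one around $\mathbf 1$. Define
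$$g=\nu(O)+\nu(N)=2p^4+4p^3q,\qquad \psi(p)=\frac{1-g}{4p^3q}.$$

*The optimal sets.* Assume that $g\le1$, and consider a pair $(A,A')$ as in Fact 1. Its *slice* at a weak vector $z$ is the pair
$$A_z=\{u:(u,z)\in A\},\qquad B_z=\{-u:(u,z)\in A'\}.$$
The objective in Fact 1 is $\sum_z[P(z)\nu(A_z)+Q(z)\nu(B_z)]$, and the distance condition is
$$\|u-v\|_0\le1+\|z-z'\|_0\qquad\text{for all }u\in A_z,\ v\in B_{z'}.\tag{7}$$

Call $(\Omega,\emptyset)$ and $(\emptyset,\Omega)$ *constant slices*, and call $(O,N)$ and $(N,O)$ *majority slices*. Every other slice satisfies $\nu(A_z)+\nu(B_z)\le1-2^{-8}$, as the following cases show.

- If one set is empty, the other misses a point of mass at least $q^4\ge2^{-8}$.
- If both have at least two points, then both have exactly two, because distinct balls of radius one share at most two points. The sum is at most $2(p^4+p^3q)=2p^3<0.85$.
- If one set is $\{u\}$, the other lies in the five-point ball around $u$. The set $N$ consists of the five heaviest points. So the sum is at most $g-(p^4-p^3q)$ when $u\ne\mathbf 1$, and at most $g-p^3q$ when $u=\mathbf 1$. Both bounds are below $0.9$.

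By (6), a pair containing such a slice has objective at most $(1+2^{-n-9})(1-2^{-n-8})<1$. Optimal pairs thus have only constant and majority slices.

If $A_z=\Omega$, then (7) forces $B_{z'}=\emptyset$ at every neighbor $z'$ of $z$. The same holds with the two families exchanged. Since the cube is connected, an optimal pair either has the same constant slice everywhere or has only majority slices.

In the first case, the objective is $1$. In the second, every assignment of majority slices satisfies (7), because $N$ has diameter two. The best assignment has objective
$$(1+\delta)\nu(N)+(1-\delta)\nu(O)=1+4p^3q\,\big(\delta-\psi(p)\big).$$

*The reduction.* It follows that $R_1^\star<1/2$ exactly when $\delta>\psi(p)$. In that case, every optimal classifier labels $(\mathbf 1,z)$ and $(-\mathbf 1,z)$ differently for every $z$. If $\delta<\psi(p)$, every optimal classifier is constant.

An oracle for either problem therefore certifies one of the inequalities $\delta\ge\psi(p)$ and $\delta\le\psi(p)$. When $g>1$, the first holds without a query.

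Finally, $\psi$ is Lipschitz on $[0.7,0.75]$, and $\psi(0.7)>0.26>\delta>\psi(0.75)$. Bisection maintains endpoints with $\psi(p_-)\ge\delta\ge\psi(p_+)$. It finds $\delta$ to the required accuracy in $O(n+\log M)$ steps. ∎

**Theorem 5 (restated).** *With $c$ classes, chance can be beaten if $\epsilon<T$, and it cannot if $\epsilon\ge T+2^{c-2}$. With two classes and likelihood ratios within $e^{\pm\gamma_i}$, it cannot be beaten if $2\epsilon\ge1+\sum_i\tanh(\gamma_i/2)$.*

*Proof.* 1. If $\epsilon<T$, apply Theorem 2 to a pair of classes attaining $T$. Their two robust accuracies sum to more than $1$, so the overall accuracy exceeds $1/c$.

For the other direction, change signs so that the first template is all positive. Group the pixels by their pattern of signs across the templates. Apply Theorem 1 independently to each group, and give each class the member of the coupled pair that matches its sign. This couples all $c$ classes.

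Any two templates differ on at most $2^{c-2}$ groups, and each such group contributes less than twice its total bias plus $2$. All pairwise distances are thus at most $2T+2^{c-1}\le2\epsilon$. At most one of the $c$ coupled points can be robustly classified, so the accuracy is at most $1/c$.

2. We use the decomposition of Kairouz, Oh and Viswanath (2015). Put $p_i=e^{\gamma_i}/(1+e^{\gamma_i})$, so that $p_i-q_i=\tanh(\gamma_i/2)$. By the bound on the likelihood ratio,
$$K_i^+=\frac{p_iP_i-q_iQ_i}{p_i-q_i},\qquad K_i^-=\frac{p_iQ_i-q_iP_i}{p_i-q_i}$$
are probability distributions. They satisfy $P_i=p_iK_i^++q_iK_i^-$ and $Q_i=q_iK_i^++p_iK_i^-$.

Take the coupling $(X,X')$ of Theorem 1, and draw independent symbols $Z_i^\pm\sim K_i^\pm$. In both vectors, replace the sign $\pm$ at pixel $i$ by $Z_i^\pm$. This couples the two product distributions without increasing the distance. The attack in the proof of Theorem 2 then applies. ∎
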